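# Interactive Multi-Objective Off-Policy Optimization with an Unknown and Drifting Response Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

A system designer can be guided to a good policy by showing her off-policy estimates of $d$ objectives and asking whether they are acceptable. The existing guarantee for this procedure assumes a linear utility and answers that follow a known logistic curve. We replace both assumptions by nonparametric ones. The utility may be any concave sum of unknown Lipschitz functions of the individual objectives. The curve that maps utility to acceptance probability is unknown and may change adversarially before every question, provided that its slope stays between known bounds $\kappa$ and $\rho\kappa$. For every fixed $\rho$, we find a policy that is $\varepsilon$-optimal under the estimated values using $\tilde O(d^2/(\kappa^2\varepsilon^2))$ questions, all about actual policies. Up to logarithmic factors, this matches the lower bound for a *linear* utility and a *known, fixed* curve. For linear utilities we obtain the same rate in expectation with no upper bound on the slope. Our results concern the number of questions, not running time.

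## 1 Introduction

Choosing a policy that balances several objectives requires two kinds of knowledge. One must know what each policy achieves, and one must know what the person in charge wants. Wang et al. [2022] proposed to obtain the first from logged data and the second from accept/reject questions. Their algorithm, IMO³, displays estimated objective values, fits a logistic model to the answers, and optimizes the fitted linear utility. They left richer utilities and other query models to future work.

Both restrictions matter, because they describe a person. The standard model of multi-attribute preferences is additive but not linear: each objective has its own value function, typically with diminishing returns [Keeney and Raiffa, 1976]. An accept/reject answer also depends on where the designer sets her bar, and human judgments are anchored by what has just been shown [Tversky and Kahneman, 1974]. She may become more demanding after seeing a good policy, or less attentive as she tires. The questioning itself then changes the response model, so the model cannot be calibrated in advance.

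The two difficulties reinforce each other. Algorithms for noisy concave optimization average utility values over random perturbations, and need unbiased observations to do so. Under an unknown curve, the answers reveal a utility difference only up to an unknown factor. Averaging does not remove this distortion.

We show that such a designer is nevertheless no harder to serve than the linear-logistic one, in terms of the dependence on $d$ and $\varepsilon$ and up to logarithms.

- For additive concave utilities with Lipschitz components, and adversarial response curves with slopes in $[\kappa,\rho\kappa]$, $\tilde O\big(\rho^4(d+\rho^8)^2/(\kappa^2\varepsilon^2)\big)$ questions suffice (Theorem 1).
- For linear utilities, the lower bound $\kappa$ on the slope is enough. The expected regret after $T$ questions is $O\big(\kappa^{-1}d\sqrt{\log T/T}\big)$ (Theorem 2).

A standard argument shows that $\Omega(d^2/(\kappa^2\varepsilon^2))$ questions are needed even for a linear utility and a known curve (Proposition 3). Neither upper bound assumes smoothness, a utility gap, or a pre-selected set that contains the optimal policy.

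## 2 Problem Formulation

We write $[n]=\{1,\dots,n\}$. A context $x$ is drawn from an unknown distribution, a policy $\pi$ draws an action $a\sim\pi(\cdot\mid x)$, and a reward vector $r\in[0,1]^d$ results. The value $V(\pi)$ is the expected reward vector. Given a policy class $\Pi$ and the designer's unknown utility $u$, the simple regret of a policy $\tilde\pi$ is
$$R^{sim}=\max_{\pi\in\Pi}u(V(\pi))-u(V(\tilde\pi)).$$

The designer sees only estimates $\hat V(\pi)$. Let $\mathcal V=\{\hat V(\pi):\pi\in\Pi\}$. This set is known to the algorithm, and we take it to be compact and convex, as it is in Section 4. Every question must display a point of $\mathcal V$. In particular, we may be unable to vary one objective while holding the others fixed. The regret under the estimated values is
$$\hat R^{sim}=\max_{v\in\mathcal V}u(v)-u(\hat V(\tilde\pi)).$$

**Assumption 1 (utility).** The utility has the form $u(v)=\sum_{i=1}^d u_i(v_i)$, is concave on $\mathcal V$, and satisfies $\max_{\mathcal V}u-\min_{\mathcal V}u\le1$. For a known $\Lambda\ge1$, the Lipschitz constant of each $u_i:\mathbb R\to\mathbb R$, multiplied by the length of the range of objective $i$ over $\mathcal V$, is at most $\Lambda$.

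The functions $u_i$ are otherwise arbitrary. They may, for example, have sharp kinks at unknown guardrail levels. Our bounds depend on $\Lambda$ only logarithmically.

## 3 General Algorithm Design

We keep an incumbent $\mu\in\mathcal V$ whose regret is of order $\Delta$ and try to improve it by a constant fraction of $\Delta$. This section describes the three ideas informally, ignoring $\kappa$, $\rho$ and logarithms.

The first idea is to average the utility along rays from $\mu$. Multiplying $v-\mu$ by a random factor keeps the point feasible and adds the same noise to every $\log|v_i-\mu_i|$. With smooth noise, all $d$ components become piecewise polynomials in these logarithms, up to a negligible error. The averaged utility is thus linear in about $d$ known features.

We cannot observe these averages, because the answers have no fixed scale. The second idea is to express them in terms of other unknowns. We match each sampled point to a stored *anchor* of nearly the same utility. The average along a ray then equals a known combination of unknown anchor utilities. This is a linear equation that does not involve the response curve. Because utility is one-dimensional, about $\sqrt d$ anchors give precision $\Delta/\sqrt d$, so the new unknowns are few.

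Reaching that precision takes about $d$ samples per ray. Matching all of them at full precision, on each of about $d$ rays, would cost $d^3/\Delta^2$ questions. The third idea saves a factor of $d$. We match all samples coarsely, match a random quarter of them twice as precisely, and continue in this way. Each subsample is drawn after the coarser answers have been given, so even an adversarial designer cannot bias the corrections.

## 4 Multi-Objective Off-Policy Evaluation

Let $(x_j,a_j,r_j)_{j=1}^N$ be independent records from a logging policy $\pi_0$. Let $\Pi$ consist of all mixtures of a finite set $\mathcal P$ of policies, each satisfying $\pi(a\mid x)\le M\pi_0(a\mid x)$ for all $x,a$. The inverse propensity estimator
$$\hat V(\pi)=\frac1N\sum_{j=1}^N\frac{\pi(a_j\mid x_j)}{\pi_0(a_j\mid x_j)}\,r_j$$
is unbiased and linear in $\pi$. Hence $\mathcal V$ is a polytope in $[0,M]^d$.

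Apply Hoeffding's inequality to each objective and each policy in $\mathcal P$, take a union bound, and extend to mixtures by linearity. With probability at least $1-\delta$,
$$\max_{\pi\in\Pi}\|\hat V(\pi)-V(\pi)\|_\infty\le\varepsilon_N:=M\sqrt{\frac{\ln(2d|\mathcal P|/\delta)}{2N}}.\tag{1}$$
We need a uniform bound because the returned policy depends on the log.

## 5 Interactive Optimization with a Drifting Designer

### 5.1 Query Model

**Assumption 2 (responses).** Before round $t$, the designer chooses a function $f_t:\mathbb R\to[0,1]$. It may depend on the entire past, but not on the algorithm's random choices in round $t$. Shown $v_t\in\mathcal V$, she answers $Y_t\sim\mathrm{Ber}(f_t(u(v_t)))$. For known $\kappa\in(0,1]$ and $\rho\ge1$,
$$\kappa\le\frac{f_t(s)-f_t(s')}{s-s'}\le\rho\kappa\qquad\text{for all distinct }s,s'\in u(\mathcal V).$$

For example, suppose $u(\mathcal V)\subseteq[0,1]$ and $f_t(s)=1/(1+e^{-\beta_t(s-b_t)})$. The bar $b_t\in[0,1]$ and the attentiveness $\beta_t\in[1,2]$ may react arbitrarily to earlier questions, and the assumption holds with $\kappa=0.19$ and $\rho=3$.

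The curve can also absorb an unknown increasing transformation of the utility. Thus Cobb–Douglas and CES preferences are covered whenever the two assumptions hold for their additive representation, with regret measured in that representation.

A *duel* between $v$ and $v'$ is a single question. Draw a fair sign $\xi$, display $v$ if $\xi=1$ and $v'$ otherwise, and record $\zeta=\xi(2Y_t-1)\in\{-1,1\}$. Given the past, the pair and $f_t$,
$$\mathbb E[\zeta]=f_t(u(v))-f_t(u(v')).\tag{2}$$

### 5.2 The Algorithm

Fix $\varepsilon,\delta\in(0,1/2]$. Drop any objective that is constant on $\mathcal V$ and rescale the others to have ranges of length one. Each $u_i$ is then $\Lambda$-Lipschitz. For large absolute constants $C_0$ and $C_1$, set
$$L=\Big\lceil C_0\ln\frac{2d\rho\Lambda}{\kappa\varepsilon\delta}\Big\rceil,\qquad n=\big\lceil C_1(d+\rho^8)L^7\big\rceil,\qquad m=\Big\lceil\log_2\big(144\rho\sqrt{L^3n}\big)\Big\rceil.$$

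The algorithm runs in *stages*. Each stage has an incumbent $\mu$ and a target $\Delta$.

**Ray averages.** Let $h=(\ln2)/L$. Let $G$ be a sum of $L$ independent uniform variables on $[0,h/L]$, and put $U=e^{-G}\in[2^{-1/L},1]$. Define
$$F(v)=\mathbb E\,u\big(\mu+U(v-\mu)\big)-u(\mu).$$
Lemma 5 constructs a known feature map $\phi:\mathcal V\to[-1,1]^D$, with $D\le50dL^3$, in which $F$ is almost exactly linear. For $z\in\mathcal V$, write
$$z_j=\mu+2^{j/L-1}(z-\mu),\qquad j=0,\dots,L.$$
The random point $\mu+U(z_j-\mu)$ lies on the segment $[z_{j-1},z_j]$.

**Scales.** A *scale* is a number $R\in\{4\Delta,8\Delta,16\Delta,\dots\}$. For each scale $R$ and *level* $k\in\{0,\dots,m\}$, put
$$\sigma_R=\frac{R}{32\rho},\qquad\alpha_{R,k}=\frac{2^{-k}\sigma_R}{9},\qquad b_R=\begin{cases}\Delta/8&\text{if }R=4\Delta,\\-R/(4\rho)&\text{if }R>4\Delta.\end{cases}$$
We keep an ordered list $A_{R,k}$ of anchors, which are points of $\mathcal V$.

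**Compare$(v,v',\alpha)$.** Run $\lceil2L/(\kappa\alpha)^2\rceil$ duels between $v$ and $v'$, and return the average of $\zeta/\kappa$.

**Locate$(v,R,k)$.** Run a binary search in $A_{R,k}$. At anchor $a$, compute $y=\mathrm{Compare}(v,a,\alpha_{R,k})$. If $|y|\le2\alpha_{R,k}$, return $a$. Otherwise continue above $a$ if $y>0$ and below $a$ if $y<0$. If the search ends without a match, insert $v$ at the position reached and return $v$.

**Probe$(z)$.**

1. For $j=0,\dots,L$, let $R_j$ be the smallest scale that is at least $\mathrm{Compare}(\mu,z_j,\Delta)+\Delta$. Choose $j\in[L]$ with $R_j\le R_{j-1}\le4\rho$, and set $R=R_{j-1}$. If there is no such $j$, abort the algorithm and output the incumbent.
2. Draw a sample $S_0$ of $4^m$ independent copies of $\mu+U(z_j-\mu)$. Put $a_{-1}(v)=\mu$ for all $v\in S_0$.
3. For $k=0,\dots,m$, compute $a_k(v)=\mathrm{Locate}(v,R,k)$ for every $v\in S_k$. *Afterwards*, if $k<m$, let $S_{k+1}$ be a uniformly random quarter of $S_k$.
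4. Each $v\in S_k$ produces the *edge* $e=(R,k,a_{k-1}(v),a_k(v))$. Let $\nu_e$ be the fraction of $S_k$ that produces $e$, and let $\nu_e=0$ for all other edges. Store the *record* $(z_j,R,\nu)$.

**Hypotheses.** A hypothesis consists of a candidate $z\in\mathcal V$, a vector $w\in\mathbb R^D$, and a number $\gamma_e$ for each edge seen so far in the stage. The number $\gamma_e$ is a guess for the utility difference between the two anchors of $e$. The hypothesis is *admissible* if the following conditions hold.

- **(H1)** $\|w\|_\infty\le e^L$, and $\langle w,\phi(z_j)\rangle\ge3\Delta/8$ for all $j\in[L]$.
- **(H2)** An edge of scale $R$ has $-R\le\gamma_e\le b_R$ if its level is $0$, and $|\gamma_e|\le2^{-k}\sigma_R$ if its level is $k\ge1$.
- **(H3)** Every stored record $(v,R,\nu)$ satisfies $|\langle w,\phi(v)\rangle-\langle\gamma,\nu\rangle|\le\sigma_R/(2\sqrt n)$.

> **Algorithm 1**
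>
> 1. Choose any $\mu\in\mathcal V$.
> 2. For each $\Delta=2^{-1},2^{-2},\dots,2^{-\lceil\log_2(1/\varepsilon)\rceil}$, run the following stage eight times.
>    - Erase all lists, edges and records, and put $\mu$ into $A_{4\Delta,0}$.
>    - While an admissible hypothesis $(z,w,\gamma)$ exists and the stage has made fewer than $n$ probes, choose one and call Probe$(z)$.
>    - Replace $\mu$ by the highest anchor in $A_{4\Delta,0}$.
> 3. Return a policy $\tilde\pi\in\Pi$ with $\hat V(\tilde\pi)=\mu$.

### 5.3 Regret Analysis

**Theorem 1.** *Let $\mathcal V\subset\mathbb R^d$ be compact and convex, and let Assumptions 1 and 2 hold. Algorithm 1 asks*
$$O\!\left(\frac{\rho^4(d+\rho^8)^2}{\kappa^2\varepsilon^2}\,L^{20}\right)$$
*questions, and $\hat R^{sim}\le\varepsilon$ with probability at least $1-\delta$.*

The proof is in Appendix A. We have not optimized the constants or the powers of $L$ and $\rho$. The search for an admissible hypothesis is nonconvex, and we do not claim that it takes polynomial time.

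For the linear utilities of Wang et al. [2022], a different algorithm removes $\rho$ and almost all logarithmic factors. The response curves may then have jumps.

**Theorem 2.** *Let $\mathcal V$ be compact and convex, and let $u(v)=\langle\theta,v\rangle$ have a range of length at most one on $\mathcal V$. Let Assumption 2 hold with $\rho=\infty$. For every $T\ge2$, an algorithm that asks $2T$ questions achieves*
$$\mathbb E\,\hat R^{sim}\le\frac{5d}{\kappa}\sqrt{\frac{\ln(4T)}{T}}.$$

The algorithm and proof are in Appendix B. The next statement is the usual hypercube lower bound (see Dani et al. [2008]), adapted to our setting in Appendix C.

**Proposition 3.** *For every $d\ge1$ and $\kappa\in(0,1]$, there is a problem with $d$ contexts, two actions, exactly known values, and a known fixed response curve with $\rho=1$, such that the following hold over the linear utilities satisfying Assumption 1.*

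1. *Every algorithm with $T$ questions has worst-case expected regret at least $\min\{1/16,\ d/(28\kappa\sqrt T)\}$.*
2. *For $\varepsilon\le1/32$, guaranteeing regret at most $\varepsilon$ with probability $0.9$ requires $T\ge d^2/(3000\kappa^2\varepsilon^2)$.*

Thus, for fixed $\rho$, the minimax number of questions is $\tilde\Theta(d^2/(\kappa^2\varepsilon^2))$. Finally, we account for the error in the estimated values.

**Corollary 4.** *In the setting of Section 4, suppose that Assumptions 1 and 2 hold for the realized set $\mathcal V$, and that $u$ is $W$-Lipschitz on $[0,M]^d$ in the $\ell_\infty$ norm. With probability at least $1-2\delta$, Algorithm 1 has $R^{sim}\le\varepsilon+2W\varepsilon_N$.*

*Proof.* On the event (1), $|u(V(\pi))-u(\hat V(\pi))|\le W\varepsilon_N$ for all $\pi\in\Pi$. Hence $R^{sim}\le\hat R^{sim}+2W\varepsilon_N$. Apply Theorem 1 conditionally on the log. ∎

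## 6 Related Work

The closest work is Wang et al. [2022], whose protocol we use. Elicitation of additive utilities and their generalizations has a long history [Keeney and Raiffa, 1976; Braziunas and Boutilier, 2007]. That work typically asks about hypothetical outcomes that isolate a few attributes, which our protocol does not allow.

With unbiased observations of a general concave function, the regret bounds of Fokkema et al. [2024] and Bakhtiari et al. [2026] give $\tilde O(d^3/\varepsilon^2)$ queries. Rajaraman and Han [2026] show that general convex bandits have larger minimax regret than linear ones. These upper bounds do not apply here, since $f_t\circ u$ need not be concave.

Several papers allow an unknown response to a *linear* utility. Lattimore [2021] obtains $\tilde O(d\sqrt T)$ cumulative regret for adversarial convex functions of a fixed linear index. Krishnamurthy et al. [2018] allow an adversarial additive shift and cancel it by randomization, as our duels do. Kang et al. [2025] and Ma and Cai [2025] study single-index bandits with unknown links that do not drift and with stochastic contexts.

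For optimization from noisy comparisons, Jamieson et al. [2012] treat smooth and strongly convex objectives, and Saha et al. [2022] treat smooth objectives. Lu et al. [2026] study online convex optimization with a fixed transfer function. We know of no earlier bound that is optimal in both $d$ and $\varepsilon$ for a nonsmooth, nonparametric utility class under an unknown drifting response.

Our proofs borrow several tools. Averaging along a segment toward a center is the one-dimensional kernel of Bubeck et al. [2017]; we use a smoother version on all coordinates at once. Kane et al. [2017] infer linear relations by sorting points with comparisons. The subsampling in Probe is a form of multilevel Monte Carlo [Giles, 2008]. Lemma 9 is the standard eluder bound for linear models [Russo and Van Roy, 2013]. Theorem 2 combines the idea of defensive forecasting [Vovk et al., 2005] with the volume argument of Blum and Kalai [1999].

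## 7 Conclusion

A designer with an additive concave utility can be served at the linear-model rate, up to logarithms, even when her response curve is unknown and reacts to the questions. The condition on her answers is that the slope of the curve stays within known bounds of constant ratio.

Two questions remain open. Theorem 2 shows that the upper bound on the slope is unnecessary for linear utilities, and we do not know whether this extends to additive ones. We also do not know whether the rate in Theorem 1 is attainable in polynomial time.

## References

- A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
- A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 1999.
- D. Braziunas and C. Boutilier. Minimax regret based elicitation of generalized additive utilities. *UAI*, 2007.
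- S. Bubeck, Y. T. Lee, and R. Eldan. Kernel-based methods for bandit convex optimization. *STOC*, 2017.
- V. Dani, T. Hayes, and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
- H. Fokkema, D. van der Hoeven, T. Lattimore, and J. Mayo. Online Newton method for bandit convex optimisation. *COLT*, 2024.
- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- K. Jamieson, R. Nowak, and B. Recht. Query complexity of derivative-free optimization. *NeurIPS*, 2012.
- D. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.
- Y. Kang et al. Single index bandits: Generalized linear contextual bandits with unknown reward functions. arXiv preprint, 2025.
- R. Keeney and H. Raiffa. *Decisions with Multiple Objectives*. Wiley, 1976.
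- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.
- A. Krishnamurthy, Z. S. Wu, and V. Syrgkanis. Semiparametric contextual bandits. *ICML*, 2018.
- T. Lattimore. Minimax regret for bandit convex optimisation of ridge functions. arXiv:2106.00444, 2021.
- Y. Lu, H. Jadav, M. Pedramfar, R. Singh, and V. Aggarwal. Online convex optimization with dueling feedback. arXiv:2608.15050, 2026.
- W. Ma and T. T. Cai. Nonparametric bandits with single-index rewards: Optimality and adaptivity. arXiv:2512.24669, 2025.
- N. Rajaraman and Y. Han. The price of hidden curvature: Improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
- D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
- A. Saha, T. Koren, and Y. Mansour. Dueling convex optimization with general preferences. arXiv preprint, 2022.
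- A. Tversky and D. Kahneman. Judgment under uncertainty: Heuristics and biases. *Science*, 1974.
- V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. *AISTATS*, 2005.
- N. Wang, H. Wang, M. Karimzadehgan, B. Kveton, and C. Boutilier. IMO³: Interactive multi-objective off-policy optimization. *IJCAI*, 2022.

## Appendix A: Regret Analysis for Additive Utilities

Lemma 5 constructs the features. Lemmas 6–8 analyze one probe. Lemma 10 combines them with the counting bound of Lemma 9 to show that each stage makes progress.

We fix $C_1$ first, in Lemma 10. We then take $C_0$ so large that each of the finitely many fixed polynomials in $d,\rho,\Lambda,1/\kappa,1/\varepsilon,1/\delta,L$ that occur below is at most $e^{L/2}$. This is possible by the definition of $L$. Since $\Delta>\varepsilon/2$ in every stage, we have in particular
$$m\le L,\qquad\log_2(\rho/\Delta)+1\le L,\qquad d\Lambda e^{-L}\le\frac{\Delta}{32\rho\sqrt n}\le\frac{\sigma_R}{4\sqrt n}.\tag{3}$$

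We use Hoeffding's inequality [Hoeffding, 1963] in the following form. An average of $s$ variables that lie in an interval of length $\ell$ differs from its target by more than $\ell\sqrt{L/(2s)}$ with probability at most $2e^{-L}$. For an adapted sequence, the target is the average of the conditional means. For a uniform sample without replacement, it is the population mean.

### A.1 Features

**Lemma 5.** *There is a map $\phi:\mathcal V\to[-1,1]^D$, with $D\le50dL^3$ and depending only on $\mu$ and $L$, such that for some $w^*$ with $\|w^*\|_\infty\le e^L$,*
$$|F(v)-\langle w^*,\phi(v)\rangle|\le d\Lambda e^{-L}\qquad\text{for all }v\in\mathcal V.$$

*Proof.* Fix $i\in[d]$ and a sign $\omega$. For $s\le0$, put
$$g(s)=u_i(\mu_i+\omega e^s)-u_i(\mu_i),\qquad\Psi(s)=\mathbb E\,g(s-G).$$
Both functions are bounded in absolute value by $\Lambda e^s$. If $v_i-\mu_i=\omega e^s$, coordinate $i$ contributes $\Psi(s)$ to $F(v)$. When $|v_i-\mu_i|\le e^{-L}$, we approximate this contribution by zero, with error at most $\Lambda e^{-L}$.

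The function $\Psi$ is obtained by averaging $g$ over a window of length $h/L$, a total of $L$ times. The derivative of one such average of a continuous function $q$ is $(L/h)\big(q(s)-q(s-h/L)\big)$. Hence $\Psi$ is $L$ times continuously differentiable, and
$$|\Psi^{(k)}|\le\Lambda(2L/h)^k\qquad(0\le k\le L).$$

Split $(-L,0]$ into $\lceil16L/h\rceil$ equal intervals. On an interval $I$ with right endpoint $s_I$, expand $\Psi$ to degree $L-1$ in the variable $16(s-s_I)/h\in[-1,0]$. The coefficient of degree $k$ has absolute value at most $\Lambda(L/8)^k/k!\le\Lambda e^{L/8}\le e^L$. The remainder is at most
$$\Lambda\frac{(L/8)^L}{L!}\le\Lambda(e/8)^L\le\Lambda e^{-L}.$$

Introduce one feature for each $(i,\omega,I,k)$ with $0\le k<L$. It equals $(16(s-s_I)/h)^k$ if $v_i-\mu_i=\omega e^s$ with $s\in I$, and zero otherwise. There are $2dL\lceil16L/h\rceil\le50dL^3$ features. Summing the errors over $i$ completes the proof. ∎

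### A.2 One Probe

Call the output $y$ of Compare$(v,v',\alpha)$ *accurate* if
$$\big|y-c\,(u(v)-u(v'))\big|\le\alpha\quad\text{for some }c\in[1,\rho].\tag{4}$$
By (2), each $\zeta/\kappa$ has conditional mean $c_t(u(v)-u(v'))$ with $c_t\in[1,\rho]$. It also lies in an interval of length $2/\kappa$. Taking $c$ to be the average of the $c_t$, we see that a call is accurate with conditional probability at least $1-2e^{-L}$, whatever the past.

In Lemmas 6–8, we assume that the stage satisfies
$$\max_{\mathcal V}u-u(\mu)\le2\Delta.\tag{5}$$

**Lemma 6.** *If the comparisons in step 1 of Probe are accurate, the step does not abort. Moreover, every $v\in[z_{j-1},z_j]$ satisfies $-R\le u(v)-u(\mu)\le R/2$. If $R>4\Delta$, it also satisfies $u(v)-u(\mu)\le b_R$.*

*Proof.* The function $p(s)=u(\mu)-u(\mu+s(z-\mu))$ is convex, with $p(0)=0$ and $p\le1$. Let $p_i$ be its value at the parameter of $z_i$, and let $y_i$ be the output of the corresponding comparison.

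If $p_i>0$, then (4) gives $p_i\le y_i+\Delta$. So $p_i\le R_i$ in all cases. If $R_i>4\Delta$, then $R_i\ge8\Delta$ and $y_i+\Delta>R_i/2$. Hence $c\,p_i>R_i/2-2\Delta\ge R_i/4$, which gives $p_i\ge R_i/(4\rho)$.

Since $p_i\le1$ and $4\Delta\le4\rho$, every $R_i$ is at most $4\rho$. By (3), there are at most $L$ such scales. The sequence $R_0,\dots,R_L$ therefore cannot be strictly increasing, and a suitable $j$ exists.

On the chosen segment, convexity gives $p\le\max(p_{j-1},p_j)\le R$, and (5) gives $p\ge-2\Delta\ge-R/2$. If $R>4\Delta$, then $p_{j-1}\ge R/(4\rho)>0$. Because $p(s)/s$ is nondecreasing, $p\ge p_{j-1}$ on the whole segment. ∎

**Lemma 7.** *As long as all comparisons are accurate, the following hold.*

1. *Locate$(v,R,k)$ returns a point $a$ with $|u(v)-u(a)|\le3\alpha_{R,k}$.*
2. *Each list $A_{R,k}$ is sorted by true utility, with consecutive gaps larger than $\alpha_{R,k}/\rho$.*
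3. *The stage produces $O(\rho^4L^{5/2}\sqrt n)$ distinct edges, with a constant independent of $C_0$ and $C_1$.*

*Proof.* Write $\alpha=\alpha_{R,k}$. If $|y|\le2\alpha$, then (4) gives $|u(v)-u(a)|\le3\alpha$. If $|y|>2\alpha$, then $u(v)-u(a)$ has the sign of $y$ and absolute value larger than $\alpha/\rho$. An unsuccessful binary search compares $v$ with each neighbor of its final position. This proves the first two claims.

By Lemma 6, the utilities in $A_{R,k}$ lie in an interval of length $3R/2$. Thus
$$|A_{R,k}|\le1+\frac{3R\rho}{2\alpha_{R,k}}\le433\rho^22^k.$$
There are at most $|A_{R,0}|$ edges of scale $R$ and level $0$. For $k\ge1$, the two anchors of an edge differ in utility by at most
$$3\alpha_{R,k-1}+3\alpha_{R,k}=9\alpha_{R,k}=2^{-k}\sigma_R.\tag{6}$$
Anchors of level $k-1$ are more than $2\alpha_{R,k}/\rho$ apart. Each anchor of level $k$ therefore occurs in at most $9\rho+1$ edges of level $k$. Summing over levels and over at most $L$ scales gives $O(L\rho^32^m)$ edges. Finally, $2^m\le288\rho\sqrt{L^3n}$. ∎

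For an edge $e=(R,k,a,a')$, let $\gamma_e^*=u(a')-u(a)$ be its true value.

**Lemma 8.** *Condition on the past at the start of a probe, and suppose that all earlier comparisons were accurate. The probability that all comparisons of the probe are accurate, but its record $(z_j,R,\nu)$ violates*
$$|\langle\gamma^*,\nu\rangle-F(z_j)|\le\frac{\sigma_R}{4\sqrt n},\tag{7}$$
*is at most $2(m+1)e^{-L}$.*

*Proof.* Write $\sigma=\sigma_R$, and let $\mathrm{av}_S$ denote the average over a sample $S$. For $v\in S_k$, put $\eta_k(v)=u(v)-u(a_k(v))$. By the definition of $\nu$,
$$\langle\gamma^*,\nu\rangle=\sum_{k=0}^m\mathrm{av}_{S_k}\big(u(a_k)-u(a_{k-1})\big).$$
Substituting $u(a_k)=u-\eta_k$ and regrouping gives
$$\langle\gamma^*,\nu\rangle=\mathrm{av}_{S_0}\big(u-u(\mu)\big)+\sum_{k=0}^{m-1}\big(\mathrm{av}_{S_{k+1}}\eta_k-\mathrm{av}_{S_k}\eta_k\big)-\mathrm{av}_{S_m}\eta_m.$$

We bound each random term by conditioning on the past just before its sample is drawn. We need only consider pasts in which all comparisons were accurate.

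The first term averages $4^m$ independent variables with mean $F(z_j)$. By Lemma 6, they lie in an interval of length $3R/2=48\rho\sigma$. Except with probability $2e^{-L}$, the term is within $34\rho\sigma\sqrt L\,2^{-m}$ of $F(z_j)$.

When $S_{k+1}$ is drawn, the numbers $\eta_k(v)$ for $v\in S_k$ are already fixed, however the designer behaved. By Lemma 7, they lie in an interval of length $6\alpha_{R,k}$. The set $S_{k+1}$ is a uniform sample of size $4^{m-k-1}$ without replacement. Except with probability $2e^{-L}$, the $k$-th summand therefore has absolute value at most
$$6\alpha_{R,k}\sqrt{\frac{L}{2\cdot4^{m-k-1}}}\le\sigma\sqrt L\,2^{-m}.$$

The last term has absolute value at most $3\alpha_{R,m}\le\sigma2^{-m}$. The total error is at most
$$(35\rho+m)\,\sigma\sqrt L\,2^{-m}\le36\rho L^{3/2}\sigma2^{-m}\le\frac{\sigma}{4\sqrt n}.\qquad∎$$

### A.3 One Stage

**Lemma 9.** *Let $\beta_t,\psi_t\in\mathbb R^P$, for $t\in[n]$, have Euclidean norms at most $H$. Suppose that $\langle\beta_t,\psi_t\rangle\ge1$ for all $t$, and that $|\langle\beta_t,\psi_s\rangle|\le1/(2\sqrt n)$ for all $s<t$. Then $n\le P\ln(1+4nH^4)$.*

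*Proof.* Let $B_t=I/(4H^2)+\sum_{s<t}\psi_s\psi_s^\top$. Then $\beta_t^\top B_t\beta_t\le1/2$. By Cauchy–Schwarz, $\psi_t^\top B_t^{-1}\psi_t\ge2$, so $\det B_{t+1}\ge3\det B_t$. The eigenvalues of $B_{n+1}$ are at most $1/(4H^2)+nH^2$. Hence $3^n\le(1+4nH^4)^P$. ∎

**Lemma 10.** *Suppose that a stage satisfies (5), all its comparisons are accurate, and all its records satisfy (7). Then the new incumbent $\mu'$ has $u(\mu')\ge u(\mu)$. If also $\max_{\mathcal V}u-u(\mu)\ge\Delta$, then $u(\mu')>u(\mu)+\Delta/8$.*

*Proof.* The list $A_{4\Delta,0}$ contains $\mu$ and is correctly sorted, which gives the first claim. For the second, suppose that $u(\mu')\le u(\mu)+\Delta/8$. Let $z^*$ maximize $u$ on $\mathcal V$.

*Step 1: the hypothesis $(z^*,w^*,\gamma^*)$ is admissible throughout the stage.*

By concavity, $u(\mu+s(z^*-\mu))-u(\mu)\ge\Delta/2$ for all $s\in[1/2,1]$. So $F(z_j^*)\ge\Delta/2$ for all $j\in[L]$, and (H1) follows from Lemma 5 and (3).

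For edges of level $k\ge1$, (H2) is (6). At level $0$, Lemma 6 gives the lower bound, and also the upper bound when $R>4\Delta$. When $R=4\Delta$, the upper bound holds because $\mu'$ is the highest anchor and $u(\mu')-u(\mu)\le\Delta/8$.

Condition (H3) follows from (7), Lemma 5 and (3). Since an admissible hypothesis always exists, the stage makes all $n$ probes.

*Step 2: each probe refutes the hypothesis that proposed it.*

Let $(z^t,w^t,\gamma^t)$ be the $t$-th chosen hypothesis, and let $(v^t,R^t,\nu^t)$ be the resulting record. Extend $\gamma^t$ to all edges of the stage by giving the edges not yet seen any values allowed by (H2). These edges have weight zero in earlier records. Put
$$\beta_t=(w^t,\gamma^t),\qquad\psi_t=\big(\phi(v^t),-\nu^t\big)/\sigma_{R^t}.$$
By (H3), $|\langle\beta_t,\psi_s\rangle|\le1/(2\sqrt n)$ for $s<t$.

Write $R=R^t$. The entries of $\nu^t$ are nonnegative, are supported on edges of scale $R$, and sum to one on each level. So (H2) gives
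$$\langle\gamma^t,\nu^t\rangle\le b_R+\sum_{k\ge1}2^{-k}\sigma_R=b_R+\sigma_R.$$
By (H1), $\langle w^t,\phi(v^t)\rangle\ge3\Delta/8$. The difference $3\Delta/8-b_R$ equals $R/16$ if $R=4\Delta$, and exceeds $R/(4\rho)$ otherwise. In both cases it is at least $2\sigma_R$. Therefore $\langle\beta_t,\psi_t\rangle\ge1$.

*Step 3: there cannot be $n$ such refutations.*

By Lemmas 5 and 7, these vectors have dimension $P=O(dL^3+\rho^4L^{5/2}\sqrt n)$. The entries of $\beta_t$ are bounded by $e^L$, and those of $\psi_t$ by $8\rho/\Delta$. All norms are thus at most $H=e^{2L}$. Lemma 9 yields
$$n\le9LP=O\big(dL^4+\rho^4L^{7/2}\sqrt n\big)=O\big(n/\sqrt{C_1}\big),$$
with implied constants independent of $C_0$ and $C_1$. This is false for a large enough $C_1$. ∎

### A.4 Proof of Theorem 1

*Correctness.* Say that a *failure* occurs when a comparison is inaccurate or a record violates (7). We first show that (5) holds at the start of every stage that begins before the first failure.

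It holds for $\Delta=1/2$, because the range of $u$ is at most one. By Lemma 10, the regret of the incumbent never increases, and it falls by at least $\Delta/8$ in each stage that starts with regret at least $\Delta$. After eight stages it is therefore at most $\Delta$, which is (5) for the next target. If there is no failure, the final regret is at most the last target, which is at most $\varepsilon$.

A given comparison is the first failure with probability at most $2e^{-L}$. By Lemma 8, a given record is the first failure with probability at most $2(m+1)e^{-L}$. The total number of comparisons, plus $m+1$ times the total number of probes, is bounded by a fixed polynomial in the parameters, and hence by $e^{L/2}$. So a failure occurs with probability at most $2e^{-L/2}\le\delta$.

*Number of questions.* This bound holds on every run. Each list has at most $1+n4^m<2^L$ entries, so Locate makes at most $L$ comparisons. Every precision $\alpha$ that we use is at most one, so a comparison costs at most $3L/(\kappa\alpha)^2$ questions. Since $\alpha_{R,0}\ge\Delta/(72\rho)$, level $k$ of a probe costs at most
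$$4^{m-k}\cdot L\cdot\frac{3L\,4^k}{\kappa^2\alpha_{R,0}^2}=O\!\left(\frac{4^m\rho^2L^2}{\kappa^2\Delta^2}\right)=O\!\left(\frac{\rho^4nL^5}{\kappa^2\Delta^2}\right).$$
There are at most $L+1$ levels, and step 1 of Probe costs only $O(L^2/(\kappa\Delta)^2)$. A stage has at most $n$ probes, so it costs $O(\rho^4n^2L^6/(\kappa\Delta)^2)$. Summing the geometric series over $\Delta>\varepsilon/2$ and substituting $n$ proves the theorem. ∎

## Appendix B: Regret Analysis for Linear Utilities

Let $\mathcal Z=\mathcal V-\mathcal V$, a symmetric convex set. By restricting to its span, we may assume that it spans $\mathbb R^d$. The set
$$\Theta=\{\vartheta:|\langle\vartheta,z\rangle|\le1\text{ for all }z\in\mathcal Z\}$$
is then a convex body containing $\theta$.

By Kiefer and Wolfowitz [1960], there is a distribution $\lambda$ on $\mathcal Z$ whose second moment matrix $\Sigma$ satisfies $z^\top\Sigma^{-1}z\le d$ on $\mathcal Z$. Consequently,
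$$\max_{z\in\mathcal Z}\langle\beta,z\rangle^2\le d\;\mathbb E_{z\sim\lambda}\langle\beta,z\rangle^2\qquad\text{for all }\beta\in\mathbb R^d.\tag{8}$$

**Algorithm 2.** Let $p_1$ be the uniform density on $\Theta$. In round $t\in[T]$, do the following.

1. Let $\theta_t$ be the mean of $p_t$. Let $v_t^+$ and $v_t^-$ maximize and minimize $\langle\theta_t,\cdot\rangle$ on $\mathcal V$, and put $\bar z_t=v_t^+-v_t^-$.
2. Draw $z_t\sim\lambda$ and set
$$q_t=\frac12\Big(z_t-\frac{\langle\theta_t,z_t\rangle}{\langle\theta_t,\bar z_t\rangle}\,\bar z_t\Big),$$
reading the ratio as zero if $\theta_t=0$. The ratio lies in $[-1,1]$, so $q_t\in\mathcal Z$.
3. Write $q_t=v-v'$ with $v,v'\in\mathcal V$. Run one duel between them, with outcome $\zeta_t$.
4. Set $p_{t+1}(\vartheta)=p_t(\vartheta)\big(1+\frac\kappa2\zeta_t\langle\vartheta,q_t\rangle\big)$.

Finally, draw $\tau$ uniformly from $[T]$ and run $T$ duels between $v_\tau^+$ and $v_\tau^-$. Return a policy with estimated value $v_\tau^+$ if the outcomes have a positive sum, and one with estimated value $v_\tau^-$ otherwise.

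*Proof of Theorem 2.* Each factor in step 4 is positive, and $\langle\theta_t,q_t\rangle=0$. So every $p_t$ is a probability density, regardless of the answers.

The subset $(1-1/T)\theta+\Theta/T$ of $\Theta$ has mass $T^{-d}$ under $p_1$. On this subset, each factor in step 4 is at least $1-1/T$ times its value at $\theta$. Since $p_{T+1}$ has total mass one and $(1-1/T)^T\ge1/4$,
$$\sum_{t=1}^T\ln\Big(1+\frac\kappa2\zeta_t\langle\theta,q_t\rangle\Big)\le d\ln(4T).$$
By (2) and the lower bound on the slope, the conditional mean of $\zeta_t\langle\theta,q_t\rangle$ is at least $\kappa\langle\theta,q_t\rangle^2$. Using $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, we obtain
$$\frac{\kappa^2}{4}\sum_{t=1}^T\mathbb E\langle\theta,q_t\rangle^2\le d\ln(4T).\tag{9}$$

Let $c_t=\langle\theta,\bar z_t\rangle/\langle\theta_t,\bar z_t\rangle$, with $c_t=0$ if $\theta_t=0$. This number is determined before $z_t$ is drawn, and
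$$\langle\theta,q_t\rangle=\tfrac12\langle\theta-c_t\theta_t,z_t\rangle.$$
Let $g_t$ be the regret of the better of $v_t^+$ and $v_t^-$. One of these two points maximizes $\langle c_t\theta_t,\cdot\rangle$ on $\mathcal V$, so $g_t\le\max_{z\in\mathcal Z}\langle\theta-c_t\theta_t,z\rangle$. By (8), $\mathbb E\,g_t^2\le4d\,\mathbb E\langle\theta,q_t\rangle^2$. With (9) and Jensen's inequality, this gives
$$\mathbb E\,g_\tau\le\frac{4d}{\kappa}\sqrt{\frac{\ln(4T)}T}.$$

If the two finalists differ in utility by $g$, the one-sided martingale form of Hoeffding's inequality shows that the worse one is returned with probability at most $e^{-T\kappa^2g^2/2}$. This adds at most $\max_{g\ge0}ge^{-T\kappa^2g^2/2}\le1/(\kappa\sqrt T)$ to the expected regret. ∎

## Appendix C: Lower Bound

*Proof of Proposition 3.* Take $d$ equally likely contexts. In context $i$, one action yields the $i$-th unit vector and the other yields zero. Then $\mathcal V=[0,1/d]^d$. For $\omega\in\{-1,1\}^d$ and $0<\tau\le1/4$, let $u_\omega(v)=\tau\langle\omega,v\rangle$. Let $f(s)=1/2+\kappa s$, clipped to $[0,1]$. All acceptance probabilities lie in $[1/4,3/4]$.

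Flipping $\omega_i$ changes any acceptance probability by at most $2\kappa\tau/d$. The Bernoulli divergence satisfies $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, so each question contributes at most $64\kappa^2\tau^2/(3d^2)$ to the divergence between the two transcripts. By the chain rule and Pinsker's inequality, their total variation distance is at most $1/2$ whenever
$$T\le\frac{3d^2}{128\kappa^2\tau^2}.\tag{10}$$

If the output has value $v$, coordinate $i$ contributes $\tau(1/d-v_i)$ to the regret when $\omega_i=1$, and $\tau v_i$ when $\omega_i=-1$. These two nonnegative quantities sum to $\tau/d$. Under (10) and a uniform $\omega$, the expected contribution of coordinate $i$ is therefore at least $\tau/(4d)$. Hence some $\omega$ has expected regret at least $\tau/4$.

Taking $\tau=\min\{1/4,\ d/(7\kappa\sqrt T)\}$ proves the first claim. For the second, take $\tau=8\varepsilon$. The regret never exceeds $\tau$, so an algorithm that succeeds with probability $0.9$ has expected regret at most $1.8\varepsilon<\tau/4$. Thus (10) must fail, and $T>3d^2/(8192\kappa^2\varepsilon^2)\ge d^2/(3000\kappa^2\varepsilon^2)$. ∎
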